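# Exact Smoothness Thresholds for Robust Tube MPC using Approximate DC Models

Claude

*Autonomous unpublished manuscript*

***Abstract—*** Robust tube model predictive control (MPC) based on difference-of-convex (DC) programming can be applied to continuous dynamics by fitting a DC model and treating the fitting error as a disturbance. We ask whether a better fit gives thinner tubes. For componentwise models of unlimited size with a uniform error bound, affine feedback and horizon $N$, we find the exact order of the smallest tube width. The order is worst case over nominal trajectories and over systems of Hölder–Zygmund smoothness $s$. With SOS-convex polynomials or deep input-convex networks, arbitrarily thin tubes are available for every such system if and only if $s>(2^N-2)/(2^N-1)$. With one-hidden-layer ReLU networks or multiquadric radial basis functions, this threshold is multiplied by $(d+4)/4$ when the nonlinearity has $d\ge4$ arguments. The thresholds for $d=2,3$ are also determined. We give a robustly feasible problem with Hölder dynamics whose convexification is infeasible for every DC model. Finally, distributing $m$ models along the horizon replaces $N$ by exactly $\lceil N/m\rceil$ in the thresholds.

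## 1 Introduction

Tube MPC enforces constraints on a sequence of sets that contain all predicted trajectories. If the dynamics are a difference of convex functions, linearizing the concave terms gives convex enclosures of these sets [5]. This leads to MPC schemes that solve only convex programs online [2, 3, 4].

Doff-Sotta, A-Rahman and Cannon [1] extend the approach to continuous state transition maps. They fit a model $g-h$ using sum-of-squares convex (SOS-convex) polynomials, input-convex neural networks (ICNNs) or radial basis functions (RBFs), and add the residual to the disturbance set. Their closed-loop guarantees hold once the first convex program is feasible. Every continuous map on a compact set is a uniform limit of DC maps, so one might expect a sufficiently good fit to give thin tubes, and hence feasibility whenever the original problem has some slack.

However, accuracy costs curvature. A model error $\varepsilon$ opens the tube to a width of order $\varepsilon$ in the first step. Each later step contributes a linearization error, roughly the curvature of $g+h$ times the square of the current width. The experiments in [1] show that penalizing curvature narrows the tubes. They leave open which effect dominates as $\varepsilon\to0$, and whether the answer depends on the type of model.

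Earlier work addresses related questions. The schemes in [2, 3, 4] start from a given decomposition, while [7, 8] optimize the exact decomposition of a fixed smooth function. In neural network certification, a relaxation that is loose for one network can often be made tight by choosing another network for nearly the same function [9, 10]. The obstructions found here survive optimization over all models in a class. For shallow ReLU networks in $d$ variables, $(d+3)/2$ square-integrable derivatives control the total weight [11, 12, 13], and $L^p$ versions are given in [14]. Tubes depend instead on the weight of the neurons whose kinks pass near one point, which can cost a further half derivative. To our knowledge, no smoothness threshold for convexified tubes has been obtained before.

We make four contributions: (i) matching upper and lower bounds on the curvature needed for a given accuracy, for all three model types in [1]; (ii) the exact worst-case order of the tube width, and the resulting smoothness thresholds; (iii) a robustly feasible problem that no DC model makes feasible; (iv) the exact number of models needed along the horizon to obtain thin tubes.

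Section 2 sorts the models into two classes and Section 3 defines the tube width. Section 4 relates accuracy to curvature. The main theorems are in Section 5, and Section 6 gives examples.

*Notation:* The Euclidean norm is $\|\cdot\|$, the $L^p$ norm is $\|\cdot\|_p$, and $\Omega$ is the closed unit ball of $\mathbb R^d$. For vectors $a\le b$, the box between them is $[a,b]$. Scalars are added to vectors componentwise. The linearization of a convex function $g$ at $z^\circ$, using any subgradient, is $\lfloor g^\circ\rfloor$. We write
$$\Delta_r g(z)=g(z+re_1)+g(z-re_1)-2g(z).$$
Positive constants $c,C$ may depend on the system, $s$ and $N$, but not on $\varepsilon$ or the model. A function $F$ belongs to the Hölder–Zygmund class $\mathcal C^s$ if, on $\Omega$,
$$F=\sum_{j\ge0}F_j,\qquad \|\partial^\beta F_j\|_\infty\le C_\beta Q^{j(|\beta|-s)}\quad\text{for all }\beta, \tag{1}$$
where $Q>1$ and the smooth functions $F_j$ are supported in a common ball. This is the usual Hölder class for non-integer $s$, and it contains $C^{s-1,1}$ for integer $s$ [15]. If $s\ge1$, then (1) gives $|\Delta_rF|\le Cr$.

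## 2 DC models

### 2.1 System model

Consider
$$x^+=Ax+Bu+F(z),\qquad z=L(x,u)\in\mathbb R^d, \tag{2}$$
with $x\in\mathbb R^{n_x}$, $u\in\mathbb R^{n_u}$, $L$ linear and $F$ continuous. Let $\mathcal K$ be a set of finite convex functions on $\mathbb R^d$. An *$\varepsilon$-model in $\mathcal K$* is a pair $(g,h)$, with components in $\mathcal K$, such that
$$F(z)-g(z)+h(z)\in[-\varepsilon,\varepsilon]^{n_x}\qquad\text{for all }z\in\Omega .$$
We place no limit on the number or size of the model parameters.

### 2.2 SOS-convex polynomials and deep networks

Call $\mathcal K$ *dense* if every finite convex function on $\mathbb R^d$ is a uniform limit on $\Omega$ of members of $\mathcal K$. A polynomial is SOS-convex if its Hessian is an SOS matrix, that is, of the form $S(z)^\top S(z)$ with $S$ polynomial.

The next two propositions collect essentially known facts. See [16] for deep networks, [17, 18] for high-degree perturbations of polynomials, and [11] for positive mixtures of ridge functions.

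**Proposition 1 (Dense classes).** *SOS-convex polynomials of unrestricted degree form a dense class. So do ReLU ICNNs of unrestricted depth.*

*Proof.* Let $\ell_i$ be affine and put $\zeta_j=\max_{i\le j}\ell_i-\ell_j$. Then $\zeta_{j+1}=\max\{\zeta_j+\ell_j-\ell_{j+1},0\}$ is an ICNN layer. Hence ICNNs represent all maxima of finitely many affine functions, and these are dense.

By smoothing, adding a small quadratic and approximating in $C^2(\Omega)$, any convex function is approximated by polynomials $p$ with $\nabla^2p\succ0$ on $\Omega$. Put $t=\|z\|^2$. By [19], a symmetric polynomial matrix that is positive definite on $\Omega$ equals $S_0+(1-t)S_1$ for SOS matrices $S_0,S_1$. Apply this to $\nabla^2p$. Bounding a Gram matrix of $S_1$ by a multiple of the identity gives $\kappa,k$ such that $\kappa(1+t)^kI-S_1$ is an SOS matrix.

For even $j$, the polynomial $1-t+t^j/j$ is nonnegative on $\mathbb R$, so it is a sum of squares. Define $q$ by $q(0)=0$ and $2q'(t)=\kappa t^j(1+t)^k/j$. The Hessian of $p(z)+q(\|z\|^2)$ is
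$$S_0+\Big(1-t+\frac{t^j}{j}\Big)S_1+\frac{t^j}{j}\big(\kappa(1+t)^kI-S_1\big)+4q''(t)zz^\top ,$$
which is an SOS matrix. Finally, $q\to0$ uniformly on $[0,1]$ as $j\to\infty$. ∎

### 2.3 Shallow networks and radial basis functions

Let $\mathcal R$ be the closed convex cone in $C(\Omega)$ generated by the affine functions and the functions $|\omega^\top z-b|$ with $\|\omega\|=1$. Piecewise linear interpolation shows that $\mathcal R$ contains $p(\omega^\top z)$ for every convex $p:\mathbb R\to\mathbb R$. Call $\mathcal K$ a *ridge class* if $d\ge2$ and its closure in $C(\Omega)$ is $\mathcal R$. For $d=1$, a class with closure $\mathcal R$ is dense.

**Proposition 2 (Ridge classes).** *For $d\ge2$, ReLU ICNNs with one hidden layer form a ridge class. So do the functions*
$$\ell(z)+\sum_j\alpha_j\big(1+(z-c_j)^\top R_j(z-c_j)\big)^{1/2},\qquad \ell\text{ affine},\ \alpha_j\ge0,\ R_j\succ0 .$$

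*Proof.* The first claim follows from $2\max\{t,0\}=|t|+t$. For a standard Gaussian vector $(\xi_0,\xi)$,
$$\big(1+(z-c)^\top R(z-c)\big)^{1/2}=\sqrt{\pi/2}\;\mathbb E\,\big|\xi_0+\xi^\top R^{1/2}(z-c)\big| ,$$
so every multiquadric lies in $\mathcal R$. Conversely, take $c=b\omega$, $R=I+t^2\omega\omega^\top$ and weight $1/t$. The limit as $t\to\infty$ is $|\omega^\top z-b|$. ∎

The RBF models in [1] omit $\ell$, which makes no difference below. Affine functions that are positive on $\Omega$ are limits of weighted multiquadrics, and a common constant can be added to $g$ and $h$.

## 3 Convexified tubes

A *nominal trajectory* of a model satisfies, for $k=0,\dots,N-1$,
$$x^\circ_{k+1}=Ax_k^\circ+Bu_k^\circ+(g-h)(z_k^\circ),\qquad z_k^\circ=L(x_k^\circ,u_k^\circ)\in\tfrac12\Omega .$$
Linearization at $z_k^\circ$ gives the bounds
$$\underline F=\lfloor g^\circ\rfloor-h-\varepsilon\ \le\ F\ \le\ g-\lfloor h^\circ\rfloor+\varepsilon=\overline F\qquad\text{on }\Omega .$$
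A *tube* consists of nonempty compact convex sets $\mathcal X_0,\dots,\mathcal X_N$ and control laws $u=v_k+K_kx$ such that, for all $k<N$ and $x\in\mathcal X_k$,
$$z=L(x,u)\in\Omega,\qquad Ax+Bu+[\underline F(z),\overline F(z)]\subseteq\mathcal X_{k+1}. \tag{3}$$

Suppose that $\mathcal X_{k+1}=\{x:\Gamma x\le q_{k+1}\}$, and let $\Gamma^\pm$ be the positive and negative parts of $\Gamma$. The inclusion then reads $\Gamma(Ax+Bu)+\Gamma^+\overline F-\Gamma^-\underline F\le q_{k+1}$. This is the dynamic constraint of [1, Section 4] with disturbance set $[-\varepsilon,\varepsilon]^{n_x}$.

The tube is *around* the nominal trajectory if $x_0^\circ\in\mathcal X_0$ and $v_k+K_kx_k^\circ=u_k^\circ$ for all $k$. Define
$$W_N(\varepsilon)=\inf_{\varepsilon\text{-models in }\mathcal K}\ \ \sup_{\text{nominal trajectories}}\ \ \inf_{\text{tubes around them}}\ \min\Big\{1,\max_k\operatorname{diam}\mathcal X_k\Big\}, \tag{4}$$
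where an empty infimum equals $1$. The gains and cross-sections may thus be chosen freely for each trajectory.

The following lemma shows that feedback cannot cancel linearization error.

**Lemma 3 (Spreading).** *Let $z=x$, let (3) hold, and suppose that $\mathcal X_k\supseteq y+[-r,r]e_1$ with $r\ge0$. Let $\bar u$ be the mean of the inputs at $y\pm re_1$. Then*
$$\mathcal X_{k+1}\supseteq Ay+B\bar u+(g-h)(y)+\Big[-\varepsilon-\tfrac12\Delta_rh(y),\ \varepsilon+\tfrac12\Delta_rg(y)\Big].$$
*This remains true for nonlinear control laws, and for arbitrary affine minorants in place of $\lfloor g^\circ\rfloor,\lfloor h^\circ\rfloor$.*

*Proof.* By convexity, $\mathcal X_{k+1}$ contains the Minkowski average of the two boxes in (3) at $y\pm re_1$. The mean of $\overline F(y\pm re_1)$ is
$$g(y)+\tfrac12\Delta_rg(y)-\lfloor h^\circ\rfloor(y)+\varepsilon\ \ge\ (g-h)(y)+\tfrac12\Delta_rg(y)+\varepsilon .$$
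The lower corner is treated in the same way. ∎

For smoothness $s$ and $\varepsilon\in(0,1]$, put $\delta=\varepsilon^{1/s}$ and define:

| Class | $\sigma$ | $\Phi(r)$ | $T(a)$ |
|---|---|---|---|
| dense | $1$ | $\delta^{s-2}r^2$ | $s+2a-2$ |
| ridge | $(d+4)/4$ | $\delta^{s-(d+3)/2}\,r^2\max\{r,\delta\}^{-1/2}$ | $s+2a-\tfrac12\big(d+3+\min\{a,1\}\big)$ |

Section 4 identifies $\Phi(r)$ as the order of the linearization error over a distance $r$. Note that $\Phi(r)/r$ is nondecreasing, $\Phi(tr)\le t^2\Phi(r)$ for $t\ge1$, and $\Phi(\delta^a)=\delta^{T(a)}$. The tube radius at step $k$ will therefore be compared with $\delta^{a_k}$, where
$$a_1=s,\qquad a_{k+1}=T(a_k). \tag{5}$$

**Lemma 4 (Critical exponents).** *The sequence $(a_k)$ is constant if $s=\sigma$ and strictly decreasing if $0<s<\sigma$. For $N\ge2$, $a_N$ is strictly increasing in $s$ and has a unique zero $s_N\in(0,\sigma)$. For dense classes, and for ridge classes with $d\ge4$,*
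$$s_N=\sigma\,\frac{2^N-2}{2^N-1},\qquad a_N=s-(2^N-2)(\sigma-s)\quad\text{for }s_N\le s\le\sigma. \tag{6}$$
*For every ridge class, $s_2=(d+4)/6\ge1$. In all cases $s_N$ increases to $\sigma$.*

*Proof.* Both $T(a)$ and $T(a)-a$ increase with $a$, and $T$ increases with $s$. Also $T(s)<s$ for $s<\sigma$, with equality at $s=\sigma$, and $a_2<0$ for small $s$. This proves the first two assertions and the monotonicity of $s_N$.

We have $T(a)=s+2a-2\sigma$ in the dense case, and also in the ridge case when $a\ge1$. Iterating this affine map gives the formula for $a_N$. In the ridge case with $s<\sigma$, we have $T(1)=s-d/2<1-d/4$. If $d\ge4$, then $a_N\ge0$ forces $a_{N-1}>1$, and (6) follows.

If $d=2,3$, then $T(T(1))<T(1/2)<0$. For $N\ge3$, $a_N=0$ therefore forces $a_{N-2}>1$. The affine formula then applies to $a_{N-1}>0$, and gives $s_N>\sigma(2^{N-1}-2)/(2^{N-1}-1)$. The value of $s_2$ follows by substitution. ∎

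We also set $s_1=0$.

## 4 Accuracy and curvature

### 4.1 Construction of models

**Proposition 5 (Achievable error).** *Let $\mathcal K$ be a dense or ridge class and let $F\in\mathcal C^s$, $0<s\le\sigma$. If $s=\sigma=1$, assume that $F$ is Lipschitz. For each $\varepsilon\in(0,1]$ there is an $\varepsilon$-model in $\mathcal K$ with the following property. For all $z^\circ\in\frac12\Omega$, $z\in\Omega$ and $r\ge\max\{\varepsilon,\|z-z^\circ\|\}$, both $\underline F(z)$ and $\overline F(z)$ lie within $C\Phi(r)$ of $(g-h)(z^\circ)$.*

*Proof.* We work with one component. Truncate (1) at an index $J$ with $Q^J\le C/\delta$ to obtain a smooth $G$ with $|F-G|\le\varepsilon/2$ on $\Omega$. In the case $s=\sigma=1$, use a mollification instead. Summing the bounds in (1) gives
$$\|\nabla G\|_\infty\le C\Phi(\varepsilon)/\varepsilon=C\delta^{T(s)-s}. \tag{7}$$
Indeed, for $s<1$ the gradient is $O(\delta^{s-1})$ and $T(s)-s\le 2s-2$. For $s=1<\sigma$ it is $O(1+\log(1/\delta))$ and $T(s)<s$. In the remaining cases it is bounded.

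We next write $G=\tilde g-\tilde h$, with $\tilde g,\tilde h$ convex, continuously differentiable, and with linearization errors at most $C\Phi(r)$ over distance $r$.

For a dense class, take $\tilde h=\kappa\|z\|^2/2$ and $\tilde g=G+\tilde h$. Here $\kappa\le C\delta^{s-2}$ is a bound on the Hessian of $G$.

For a ridge class we use Fourier inversion in polar coordinates, as in [12, 13]:
$$G(z)=\int_{\|\omega\|=1}p_\omega(\omega^\top z)\,d\omega,\qquad p_\omega(t)=\frac1{2(2\pi)^d}\int_{\mathbb R}\widehat G(\tau\omega)|\tau|^{d-1}e^{i\tau t}\,d\tau .$$
Each term in (1) has Sobolev norm $\|F_j\|_{H^t}\le CQ^{j(t-s)}$. Since $s<(d+3)/2$, Plancherel's theorem gives, for $k=2,3$,
$$\Big(\int\|p_\omega^{(k)}\|_2^2\,d\omega\Big)^{1/2}\le C\|G\|_{H^{k+(d-1)/2}}\le C\delta^{s-k-(d-1)/2}.$$
Using $\|p''\|_\infty^2\le2\|p''\|_2\|p'''\|_2$ and the Cauchy–Schwarz inequality, we obtain
$$\int\|p_\omega''\|_2\,d\omega\le C\delta^{s-(d+3)/2},\qquad \int\|p_\omega''\|_\infty\,d\omega\le C\delta^{s-(d+4)/2}. \tag{8}$$

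Put $p_\omega^-(t)=\int_0^t(t-\tau)\max\{-p_\omega''(\tau),0\}\,d\tau$ and $p_\omega^+=p_\omega+p_\omega^-$. Both are convex. Their linearization errors over distance $r$ are at most $\min\{r^2\|p_\omega''\|_\infty,\ r^{3/2}\|p_\omega''\|_2\}$. Integrating $p_\omega^\pm(\omega^\top z)$ over $\omega$ gives $\tilde g,\tilde h\in\mathcal R$, and (8) bounds their linearization errors by $C\Phi(r)$.

Finally, approximate $\tilde g,\tilde h$ uniformly on $\Omega$ by $g,h\in\mathcal K$. The limits are continuously differentiable, so the subgradients of the approximants converge uniformly on $\frac12\Omega$. We may therefore change each function and each of its linearizations by at most $\varepsilon/4$ on $\Omega$. The result is an $\varepsilon$-model, and the distances in the statement are at most $C(\varepsilon+r\|\nabla G\|_\infty+\Phi(r))$. This is at most $C\Phi(r)$ by (7), because $\Phi(r)/r\ge\Phi(\varepsilon)/\varepsilon\ge1$. ∎

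### 4.2 A lower bound for all DC models

For $0<s<1$ we use a multiple of the classical Takagi–Landsberg function [20],
$$f_s(t)=64\sum_{j\ge0}2^{-js}\operatorname{dist}(2^jt,\mathbb Z), \tag{9}$$
which is Hölder continuous with exponent $s$.

**Proposition 6 (Unavoidable curvature).** *Let $0<\varepsilon\le1$ and $r\ge\varepsilon$. If $g,h:\mathbb R\to\mathbb R$ are convex and $|f_s-g+h|\le\varepsilon$ on $[y-r,y+r]$, then $\Delta_rh(y)\ge32\,\delta^{s-2}r^2$.*

*Proof.* The second derivative $h''$ is a nonnegative measure, and
$$\Delta_rh(y)=\int\max\{r-|t-y|,0\}\,h''(dt). \tag{10}$$
Choose $p=2^{-j}$ with $\varepsilon/8\le p^s\le\varepsilon/4$. Then $p\le\delta/4\le r/4$.

Consider a dyadic interval of length $p$ inside $[y-r/2,y+r/2]$, with midpoint $t$. The terms of (9) with index below $j$ are affine on it. Those with index above $j$ vanish at its endpoints and midpoint. Hence $\Delta_{p/2}f_s(t)=-64p^s\le-8\varepsilon$. Since $g$ is convex, $\Delta_{p/2}h(t)\ge4\varepsilon$. By (10), the interior of the interval has $h''$-measure at least $8\varepsilon/p$.

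There are at least $r/p-2\ge r/(2p)$ such intervals, and the weight in (10) is at least $r/2$ on each. Therefore $\Delta_rh(y)\ge2\varepsilon r^2/p^2\ge32\,\varepsilon r^2/\delta^2$. ∎

### 4.3 A lower bound for ridge classes

We construct oscillations whose wavefronts have tangent hyperplanes passing close to the origin. A shallow model that reproduces them must place neurons of large total weight near that point.

Let $d\ge2$ and $M=d+1$. Fix a closed ball $S\subset\{z\in\frac14\Omega:z_1>0,\ z_d>0\}$ and a nonzero smooth real function $\eta$ supported in $S$. For $1\le\mu\le\lambda$, put $\rho=\mu/\lambda$ and
$$P=\frac{\lambda(z_1^2+\dots+z_{d-1}^2)+\mu}{z_d^2},\qquad \chi=\eta\cos P,\qquad \psi=\lambda^{-M}\partial_1^M\chi . \tag{11}$$

**Lemma 7 (Focusing).** *The following hold with constants independent of $\lambda$ and $\mu$.*

*(a) $\|\partial^\beta\chi\|_\infty+\|\partial^\beta\psi\|_\infty\le C_\beta\lambda^{|\beta|}$ for every $\beta$, and $\|\partial_1\psi\|_2\ge c\lambda$ for large $\lambda$.*

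*(b) For every $\nu\in\mathcal R$ and $0<r\le\min\{\rho,\frac12\}$,*
$$\Big|\int\nu\,\partial_1^2\psi\Big|\le C\lambda^{-(d-1)/2}\rho^{1/2}r^{-2}\max_{\frac12\Omega}\Delta_r\nu .$$

*Proof.* The upper bounds in (a) follow by differentiation. Also
$$\partial_1\psi=\lambda\,\eta\,(2z_1/z_d^2)^{M+1}\cos\big(P+(M+1)\pi/2\big)+O(1).$$
Since $\partial_1P\ge c\lambda$ on $S$, one integration by parts shows that the squared cosine averages to $\frac12+O(1/\lambda)$. This proves (a).

For (b), let $R\psi(\omega,b)$ be the integral of $\psi$ over the hyperplane $\omega^\top z=b$, where $\|\omega\|=1$. We first show that
$$|R\psi(\omega,b)|\le C\lambda^{-(d-1)/2}\rho^{-1/2}(1+|b|/\rho)^{-M}. \tag{12}$$
We may assume that the hyperplane meets $S$. We use the projective covariance of the Radon transform [21], with coordinates $y=(z_1,\dots,z_{d-1},1)/z_d$. Put $n=(\omega_1,\dots,\omega_{d-1},-b)$. Then
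$$dz=y_d^{-d-1}dy,\qquad \partial_{z_1}=y_d\,\partial_{y_1},\qquad \omega^\top z-b=(n^\top y+\omega_d)/y_d ,$$
and $P=\lambda(y_1^2+\dots+y_{d-1}^2)+\mu y_d^2$. Since the hyperplane meets $S$, we have $|\omega_d|\le C\|n\|$, and hence $\|n\|\ge c$. With $H=\{y:n^\top y+\omega_d=0\}$ and $\tilde\eta(y)=y_d^{M-d}\eta(z(y))$,
$$R\psi(\omega,b)=\|n\|^{-1}\operatorname{Re}\int_H\lambda^{-M}\partial_{y_1}^M\big(\tilde\eta e^{iP}\big). \tag{13}$$

The integrand is $Ve^{iP}$, where $V$ has fixed compact support and its derivatives of each order are bounded uniformly in $\lambda,\mu$. By eigenvalue interlacing, the Hessian of $P|_H$ has determinant at least $\mu\lambda^{d-2}$. The Fourier transform of $e^{iP}|_H$ has constant modulus, proportional to the inverse square root of this determinant. The Fourier transform of $V|_H$ has bounded $L^1$ norm. Parseval's identity therefore bounds (13) by
$$C(\mu\lambda^{d-2})^{-1/2}=C\lambda^{-(d-1)/2}\rho^{-1/2}.$$

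If $b\ne0$, the derivative $b\,\partial_{y_1}+\omega_1\partial_{y_d}$ is tangent to $H$. We may thus replace $\partial_{y_1}^M$ in (13) by $(-\omega_1/b)^M\partial_{y_d}^M$. Moreover, $\mu^{-M}\partial_{y_d}^M(\tilde\eta e^{iP})$ again has the form $Ve^{iP}$ described above. The same bound therefore holds with an extra factor $(\rho/|b|)^M$, which proves (12).

Now let $w(z)=(1+\|z\|/\rho)^{-M}$. We claim that, for every $\nu\in\mathcal R$,
$$\Big|\int\nu\,\partial_1^2\psi\Big|\le C\lambda^{-(d-1)/2}\rho^{1/2-d}r^{-2}\int_{\frac12\Omega}w\,\Delta_r\nu . \tag{14}$$
The left side is sublinear in $\nu$ and the right side is linear. Both are continuous and vanish on affine functions. It suffices to check $\nu=|\omega^\top z-b|$, for which
$$\int\nu\,\partial_1^2\psi=2\omega_1^2R\psi(\omega,b),\qquad \Delta_r\nu=2\max\{r|\omega_1|-|\omega^\top z-b|,\,0\}.$$

If $|b|>\frac14$, the left side of (14) vanishes. Otherwise, consider the cylinder of points $(b+t)\omega+v$ with $|t|\le r|\omega_1|/8$, $v\perp\omega$ and $\|v\|\le\rho/8$. It lies in $\frac12\Omega$ and has volume $c\,r|\omega_1|\rho^{d-1}$. On it, $\Delta_r\nu\ge r|\omega_1|$ and $w\ge c(1+|b|/\rho)^{-M}$. Hence
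$$\int_{\frac12\Omega}w\,\Delta_r\nu\ge c\,r^2\omega_1^2\rho^{d-1}(1+|b|/\rho)^{-M},$$
and (12) gives (14). Since $\int w\le C\rho^d$, (b) follows. ∎

**Proposition 8 (Unavoidable ridge curvature).** *Let $\sigma,T$ be those of a ridge class, let $1\le s<\sigma$, and let $E\subset(0,s]$ be finite. There exist a scalar $f\in\mathcal C^s$ and $c,\varepsilon_0>0$ with the following property. Suppose that $0<\varepsilon\le\varepsilon_0$ and that $g,h\in\mathcal R$ satisfy $|f-g+h|\le\varepsilon$ on $\Omega$. Then, for each $r=\theta\delta^a$ with $a\in E$ and $0<\theta\le1$, some $y\in\frac12\Omega$ satisfies*
$$\min\{\Delta_rg(y),\Delta_rh(y)\}\ge c\,\theta^2\delta^{T(a)}-Cr-4\varepsilon . \tag{15}$$

*Proof.* Choose disjoint balls $S_a$, $a\in E$, as above. Let $\lambda_j=Q^j$, with $Q$ large. Let $\chi_{a,j},\psi_{a,j}$ be the functions (11) on $S_a$, with $\lambda=\lambda_j$ and $\rho=\lambda_j^{-\min\{a,1\}}$. Put
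$$f=\sum_{a\in E}\sum_{j\ge1}\lambda_j^{-s}\psi_{a,j}.$$
By Lemma 7(a) and (1), $f\in\mathcal C^s$.

Only the terms $\lambda_i^{-s}\psi_{a,i}$ contribute to $\int f\,\partial_1^2\psi_{a,j}$. The term $i=j$ has modulus at least $c\lambda_j^{2-s}$. A term with $i>j$ has modulus at most $C\lambda_i^{-s}\lambda_j^2$. For $i<j$, substitute $\psi_{a,j}=\lambda_j^{-M}\partial_1^M\chi_{a,j}$ and integrate by parts $M+2$ times, which gives the bound $C\lambda_i^{M+2-s}\lambda_j^{-M}$. The terms with $i\ne j$ thus contribute at most
$$C\lambda_j^{2-s}\sum_{l\ge1}\big(Q^{-ls}+Q^{-l(M+2-s)}\big).$$
Fix $Q$ so large that this is at most half the main term.

Replacing $f$ by $g-h$ changes the integral by at most $C\varepsilon\lambda_j^2$. Take the largest $j$ with $\lambda_j\le c_1/\delta$, where $c_1\le1$ is a sufficiently small constant. Such a $j$ exists for small $\varepsilon$, and
$$\Big|\int(g-h)\,\partial_1^2\psi_{a,j}\Big|\ge c\lambda_j^{2-s},\qquad c/\delta\le\lambda_j\le1/\delta .$$

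We have $r\le\delta^a\le\rho$, and $r\le\frac12$ for small $\varepsilon$. By Lemma 7(b), at some $y\in\frac12\Omega$ one of $\Delta_rg(y),\Delta_rh(y)$ is at least
$$c\lambda_j^{(d+3)/2-s}\rho^{-1/2}r^2\ge c\,\theta^2\delta^{T(a)}.$$
The two differ by at most $|\Delta_rf(y)|+4\varepsilon\le Cr+4\varepsilon$, which gives (15). ∎

## 5 Tube width, feasibility, and multiple models

We now propagate these bounds along the horizon.

**Theorem 9 (Tube width).** *Let $\mathcal K$ be a dense or ridge class, $N\ge1$ and $0<s\le\sigma$. Put $\gamma=\max\{a_N,0\}/s$, with $a_N$ given by (5).*

*(i) Every system (2) with $F\in\mathcal C^s$, where $F$ is Lipschitz if $s=\sigma=1$, satisfies $W_N(\varepsilon)\le C\varepsilon^\gamma$ for $0<\varepsilon\le1$. Boxes and zero feedback gains suffice.*

*(ii) Some such system, with $n_x=n_u=d$, satisfies $W_N(\varepsilon)\ge c\,\varepsilon^\gamma$ for $0<\varepsilon\le1$.*

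*Consequently, for any $s>0$, the equality $\inf_{\varepsilon>0}W_N(\varepsilon)=0$ holds for every system with $F\in\mathcal C^s$ if and only if $s>s_N$.*

*Proof.* (i) Since $W_N\le1$, we may assume that $a_N>0$ and that $\varepsilon$ is small. Use the model of Proposition 5, with $K_k=0$ and $\mathcal X_k=x_k^\circ+[-r_k,r_k]^{n_x}$. The inclusion in (3) holds with
$$r_0=0,\qquad r_1=\varepsilon,\qquad r_{k+1}=C\Phi(r_k).$$
The linear term is absorbed because $r\le\Phi(r)$ for $r\ge\varepsilon$. By induction, $r_k\le C\delta^{a_k}\le C\varepsilon^\gamma$. In particular, $z\in\Omega$ throughout the tube when $\varepsilon$ is small.

(ii) Consider
$$x^+=u+f(x)e_1,\qquad z=x, \tag{16}$$
with $f$ scalar. For any model, every sequence of states in $\frac12\Omega$ is a nominal trajectory for suitable inputs. Lemma 3 with $r=0$ gives $\mathcal X_1\supseteq x_1^\circ+[-\varepsilon,\varepsilon]e_1$. This settles the cases $N=1$ and $s=\sigma$, and all $\varepsilon$ bounded away from zero. Assume from now on that $N\ge2$, $s<\sigma$ and $\varepsilon$ is small.

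For a dense class, take $f(x)=f_s([x]_1)$. Suppose that $\mathcal X_k$, with $k<N$, contains a segment parallel to $e_1$ of half-length $r_k\ge\varepsilon$. By Lemma 3 and Proposition 6, $\mathcal X_{k+1}$ contains one of half-length $8\Phi(r_k)$. Starting from $r_1=\varepsilon$, we obtain
$$r_k\ge8\,\delta^{a_k},\qquad k=2,\dots,N, \tag{17}$$
which proves the bound.

For a ridge class with $s\ge1$, take $f$ from Proposition 8 with $E=\{a_k:k<N,\ a_k>0\}$. Put $\theta_1=1$ and $\theta_{k+1}=\min\{1,c\theta_k^2/4\}$, with $c$ as in (15), and let $r_k=\theta_k\delta^{a_k}$. Given a model, apply Proposition 8 to its first components. For each $1\le k<N$ with $a_k>0$, choose $x_k^\circ$ to be the point $y$ in (15) for $r=r_k$. This trajectory depends only on the model.

Consider any tube around it, and suppose that $\mathcal X_k\supseteq x_k^\circ+[-r_k,r_k]e_1$ for such a $k$. Since $a_{k+1}<a_k\le s$, the right side of (15) is at least $\frac12c\,\theta_k^2\delta^{a_{k+1}}\ge2r_{k+1}$ for small $\varepsilon$. The feedback is affine, so $\bar u=u_k^\circ$ in Lemma 3. Hence
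$$\mathcal X_{k+1}\supseteq x_{k+1}^\circ+[-r_{k+1},r_{k+1}]e_1 .$$
The induction continues until $k=N$ or $a_k\le0$. In either case $r_k\ge c\,\varepsilon^\gamma$.

For a ridge class with $s<1$, use the system constructed for $s=1$. Both smoothness values give $\gamma=0$, because $s_N\ge1$.

The last assertion follows from Lemma 4 and the nesting of the classes $\mathcal C^s$. ∎

**Remark 1.** The ridge lower bound concerns the worst nominal trajectory, which depends on the model. It does not exclude thinner tubes around other trajectories. The bound (17) holds for every tube, and it leads to the following result.

**Theorem 10 (Infeasibility for every model).** *Let $N\ge2$ and $0<s\le(2^N-2)/(2^N-1)$. There exist a system (2) with $z=x\in\mathbb R^2$ and $F\in\mathcal C^s$, and an initial state, such that the following hold for the constraints $x\in\Omega$, $|u|\le1$.*

*(i) The system is linear near the origin, and asymptotically stable there under $u=0$. For all sufficiently small additive disturbances, $u=0$ satisfies the constraints forever, and the state enters and remains in the linear region.*

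*(ii) For every DC model, every valid error bound $\varepsilon$ and every horizon of at least $N$, no tube (3) starting from the initial state satisfies the state constraints. This holds for all linearization points and all feedback laws, affine or not.*

*Proof.* Write $x=(p,q)$. Let $\zeta$ be smooth, with $\zeta(q)=1$ for $q\ge2^{-N}$ and $\zeta(q)=0$ for $q\le2^{-N-1}$. Consider
$$p^+=u+\zeta(q)f_s(p),\qquad q^+=q/2,$$
starting at $(0,\frac12)$. Since $f_s(0)=0$, the input $u=0$ gives $x_k=(0,2^{-k-1})$. At step $N+1$ this lies in the interior of the disc of radius $2^{-N-1}$, on which the dynamics are a linear contraction. Continuity over the first $N+1$ steps gives (i).

For (ii), an exact model would be an $\varepsilon$-model for every $\varepsilon>0$, which contradicts Proposition 6. If $\varepsilon>1$, then $\mathcal X_1\not\subseteq\Omega$. Let $0<\varepsilon\le1$. The second side of the box in Lemma 3 contains the true successor $q/2$. The argument for (17) can therefore be applied to horizontal segments at heights $2^{-k-1}$, where $\zeta=1$ for $k<N$. Since $a_N\le0$, the set $\mathcal X_N$ contains a segment of half-length at least $8$, so $\mathcal X_N\not\subseteq\Omega$. ∎

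Theorem 10 does not conflict with the guarantees in [1], which assume initial feasibility. It shows that improving the model cannot always secure that assumption.

Early prediction steps need a small model error, whereas later steps need low curvature. This suggests using several models. An *$m$-model schedule* consists of at most $m$ models in $\mathcal K$, each with its own positive error bound, and an assignment of one model to each prediction step. The assignment is fixed before the trajectory is known. Both the nominal dynamics and (3) use the assigned model, and the width of a schedule is the expression under the outer infimum in (4).

**Theorem 11 (Number of models).** *Let $\mathcal K$ be a dense or ridge class, $1\le m\le N$ and $s>0$. Every system (2) with $F\in\mathcal C^s$ has $m$-model schedules of arbitrarily small width if and only if*
$$s>s_{\lceil N/m\rceil}.$$
*Every system with continuous $F$ has such schedules if and only if $m=N$.*

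*Proof.* Put $l=\lceil N/m\rceil$.

For sufficiency, we may assume $s_l<s<\sigma$. Split the horizon into at most $m$ consecutive blocks of length at most $l$, and use a model from Proposition 5 on each. A fixed model has bounded subgradients on $\Omega$. If the radius entering a block is small enough, depending on that block's model, the radius after one step is therefore at most $2\varepsilon$. The proof of Theorem 9(i) then bounds all later radii in the block by $C\varepsilon^{a_l/s}$.

Choose the model for the last block to meet the required width. Then work backwards, making each earlier block accurate enough to meet both that width and the entry requirement of the next block. When $l=1$, only the existence of $\varepsilon$-models is used. These exist for every continuous $F$, by smoothing and Proposition 5.

For necessity, it suffices to treat $l\ge2$ and $s=s_l$. Use the system from Theorem 9(ii) for horizon $l$. We claim that there is $r_*>0$ such that no model can shrink a segment of half-length $r\le r_*$ parallel to $e_1$. In the ridge case, this refers to segments centred on the nominal states, with a suitable choice of $x_k^\circ$.

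If the model's error bound is at least $r$, the claim follows from Lemma 3. Otherwise, $g-h$ approximates $f$ to within $r$, so Propositions 6 and 8 apply with $\varepsilon=r$. In the dense case they give $\Delta_rh\ge32r^{3-2/s}\ge32r$. In the ridge case, with $a=s$ and $\theta=1$, they give a point where
$$\min\{\Delta_rg,\Delta_rh\}\ge c\,r^{T(s)/s}-Cr-4r\ge2r$$
for small $r$, since $T(s)<s$. Lemma 3 then proves the claim.

In any schedule, some model is used at least $l$ times. Let $\varepsilon$ be its error bound. Its first use creates a segment of half-length $\varepsilon$, so we may assume that $\varepsilon$ is small. Each later use advances the recursion in the proof of Theorem 9(ii). By the claim, the intervening steps preserve the half-length unless it already exceeds $r_*$. Since $a_l=0$, the width is bounded below by a constant independent of the schedule. The statement for continuous $F$ follows because $m<N$ implies $l\ge2$. ∎

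## 6 Examples

### 6.1 Effect of the model class

The table lists the thresholds $s_N$ obtained from (5).

| Class | $N=2$ | $N=3$ | $N=4$ | $N\to\infty$ |
|---|---|---|---|---|
| dense, any $d$ | $2/3$ | $6/7$ | $14/15$ | $1$ |
| ridge, $d=2$ | $1$ | $14/11$ | $32/23$ | $3/2$ |
| ridge, $d=3$ | $7/6$ | $3/2$ | $75/46$ | $7/4$ |
| ridge, $d=5$ | $3/2$ | $27/14$ | $21/10$ | $9/4$ |
| ridge, $d=9$ | $13/6$ | $39/14$ | $91/30$ | $13/4$ |

For $d=5$ and $N=4$, the ridge threshold exceeds $2$. There is therefore a twice continuously differentiable system on which all one-hidden-layer and multiquadric models have width bounded away from zero. This system has an exact DC decomposition [6], and SOS-convex polynomials achieve width $O(\varepsilon)$ on it.

The aircraft example in [1] has an analytic nonlinearity with $d=2$. All three model types achieve width $O(\varepsilon)$ there, for each fixed horizon.

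### 6.2 A square-root flow law

A single singularity can also prevent thin tubes. Consider $x^+=u+f(x)$ with $f(x)=\operatorname{sgn}(x)\sqrt{|x|}$, the nonlinearity of flow through an orifice. Let $\varepsilon\le1/784$ and $t=196\varepsilon^2$. Then
$$\Delta_tf(-t)=-\Delta_tf(t)=(2-\sqrt2)\sqrt t\ge8\varepsilon .$$
By (10), every $\varepsilon$-model has $g''((-2t,0))\ge4\varepsilon/t$ and $h''((0,2t))\ge4\varepsilon/t$. Hence $\Delta_rg(0),\Delta_rh(0)\ge2\varepsilon r/t$ for $r\ge4t$. Since $\varepsilon\ge4t$, Lemma 3 shows that every tube around $x^\circ_k\equiv0$ contains intervals $[-r_k,r_k]$ with
$$r_1=\varepsilon,\qquad r_2=\frac1{196},\qquad r_3=\frac1{196^2\,\varepsilon}.$$
The third cross-section becomes arbitrarily large as the model becomes exact.

## 7 Conclusions

Uniform approximation by DC functions does not by itself make convexified tubes thin. With a single model, the smoothness needed in the worst case increases with the horizon. It tends to one derivative for SOS-convex polynomials and deep ICNNs, and to $(d+4)/4$ derivatives for one-hidden-layer networks and multiquadric RBFs in dimension $d\ge2$. Using accurate models early in the horizon and coarser ones later lowers the requirement, and one model per step covers every continuous system.

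These results concern componentwise decompositions, uniform error bounds and a fixed horizon, and they do not bound model size. The thresholds for ICNNs with a fixed number of hidden layers greater than one remain open. So does the design of a recursively feasible receding-horizon implementation of the schedules in Theorem 11.
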